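# A Short Proof of the Refinement Theorem for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative refinement improves an approximate solution of a linear program (LP) by solving a shifted and scaled copy of the problem. It rests on a theorem of Gleixner, Steffy, and Wolter: for an LP with equality constraints and lower bounds, primal and dual feasibility tolerances, complementary slackness, optimality, and bases all transfer between the two problems. We derive all five parts from one residual identity. Bases need no separate calculation, and optimality needs no duality theorem. For a primal and dual feasible LP and a solver with uniformly bounded absolute errors, whose feasibility tolerance is below one, the convergence analysis reduces to a scalar recursion. This gives a sharp bound on the number of LP solves and corrects the bound printed in the original report.

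## 1 Introduction

Floating-point LP solvers satisfy constraints only up to a tolerance. Gleixner, Steffy, and Wolter (2012, 2015) showed how such a solver can nevertheless be used to reach much higher accuracy. Their method replaces the right-hand side, bounds, and objective by the magnified residuals of the current solution, solves the resulting LP, and adds the answer as a correction. The justification is Theorem 3.1 of their 2015 report, which we call the *refinement theorem*.

We contribute a simpler proof of this theorem, with its statement unchanged. The equations, the bounds, and the dual constraints are three instances of one linear form, so a single identity describes what the transformation does to all of them. Four parts of the theorem can be read off directly. The remaining part holds because optimal pairs are the feasible pairs of least duality gap. We also shorten the convergence proof, replacing a joint induction over five claims by one recursion for the scaling factors.

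The original proof is already elementary, and the identity we use is classical. The gain lies in removing repeated calculations and the appeal to LP duality. Our proofs use no outside results.

Section 2 fixes notation and reviews the existing arguments. Section 3 states the theorem and its consequence for convergence, and Section 4 concludes. The complete proofs are in Appendix A.

## 2 Previous work

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c,\ell\in\mathbb R^n$. We study the LP

$$\min\{c^\mathsf{T}x \mid Ax=b,\ x\geqslant \ell\} \tag{P}$$

together with its dual

$$\max\{b^\mathsf{T}y+\ell^\mathsf{T}z \mid z=c-A^\mathsf{T}y\geqslant 0\}. \tag{D}$$

A pair $x,y$ has the *primal residuals* $b-Ax$ and $\ell-x$ and the *dual residual* $c-A^\mathsf{T}y$. The usual terminology is as follows.

- The vector $x$ is *primal feasible within* $\epsilon$ if $\|b-Ax\|_\infty\leqslant\epsilon$ and $\ell-x\leqslant\epsilon\mathbf 1$.
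- The vector $y$ is *dual feasible within* $\epsilon$ if $c-A^\mathsf{T}y\geqslant-\epsilon\mathbf 1$.
- The *duality gap* is $\gamma(x,y)=(x-\ell)^\mathsf{T}(c-A^\mathsf{T}y)$, and $|\gamma(x,y)|$ is the *violation of complementary slackness*.
- The pair is *optimal* if $x$ solves (P) and $y$ solves (D).
- The pair is *basic* with basis $\mathcal B\subseteq\{1,\dots,n\}$ if the columns of $A$ indexed by $\mathcal B$ form an invertible matrix, $b-Ax=0$, $(\ell-x)_i=0$ for $i\notin\mathcal B$, and $(c-A^\mathsf{T}y)_i=0$ for $i\in\mathcal B$.

A pair is *feasible* if it is primal and dual feasible within $0$.

### 2.1 Refinement of linear systems

To improve an approximate solution of $Mu=d$, one solves again with the residual as right-hand side (Wilkinson 1963), possibly after scaling it (Wan 2006). The residual of the second solve is then the scaled residual of the corrected solution. This is the identity on which our proof is built.

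### 2.2 Existing proofs for linear programs

The closest argument is that of Gleixner et al. (2015, Appendix A.1). It expands the three residuals one after another, then expands the duality gap, and then checks two further equivalences for bases. For optimality it invokes the criterion that a pair is optimal if and only if it is feasible and has zero gap. Unless this criterion is adopted as a definition, its necessity is the strong duality theorem. Convergence is proved by induction on five claims at once.

Weber et al. (2019, Theorem 3 and Lemma 6) state the first three parts for quadratic programs, crediting Gleixner (2015), and also prove convergence by a joint induction. Mohammadisiahroudi et al. (2023, Theorems 1 and 2) treat feasible iterates of semidefinite programs, with separate calculations for the primal, the dual, and the gap. Gleixner and Steffy (2020) develop the underlying oracle model, in which the scaling factors grow geometrically. Graven and Nannicini (2026, Proposition 1) recompute the dual residual and refer to the original theorem for bases.

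### 2.3 Formulations in slack space

Two further ideas that we use are standard in conic optimization. One is to describe a primal–dual pair through its slacks. The other is to view the two programs as a single problem of minimizing the gap. See Nesterov and Nemirovskii (1994), and Dadush et al. (2020, Section 2) for the subspace form of an LP.

## 3 Refinement through residuals

### 3.1 The refinement theorem

The following statement requires no assumption on feasibility, boundedness, or the rank of $A$.

**Theorem 3.1** (Gleixner et al. 2015, Theorem 3.1). *Fix $x^*\in\mathbb R^n$, $y^*\in\mathbb R^m$, and $\Delta_P,\Delta_D>0$. Put $\hat b=b-Ax^*$, $\hat\ell=\ell-x^*$, and $\hat c=c-A^\mathsf{T}y^*$, and define*

$$\min\{\Delta_D\hat c^\mathsf{T}x \mid Ax=\Delta_P\hat b,\ x\geqslant\Delta_P\hat\ell\}. \tag{$\hat P$}$$

*Let $\hat x\in\mathbb R^n$ and $\hat y\in\mathbb R^m$ be arbitrary, and set*

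$$x=x^*+\hat x/\Delta_P,\qquad y=y^*+\hat y/\Delta_D. \tag{1}$$

*For all $\epsilon_P,\epsilon_D,\epsilon_S\geqslant0$ and every $\mathcal B$:*

1. *$\hat x$ is primal feasible for $\hat P$ within $\epsilon_P$ $\iff$ $x$ is primal feasible for $P$ within $\epsilon_P/\Delta_P$.*
2. *$\hat y$ is dual feasible for $\hat P$ within $\epsilon_D$ $\iff$ $y$ is dual feasible for $P$ within $\epsilon_D/\Delta_D$.*
3. *$\hat x,\hat y$ violate complementary slackness for $\hat P$ by $\epsilon_S$ $\iff$ $x,y$ violate it for $P$ by $\epsilon_S/(\Delta_P\Delta_D)$.*
4. *$\hat x,\hat y$ is optimal for $\hat P$ $\iff$ $x,y$ is optimal for $P$.*
5. *$\hat x,\hat y$ is basic for $\hat P$ with basis $\mathcal B$ $\iff$ $x,y$ is basic for $P$ with basis $\mathcal B$.*

*Proof.* See Appendix A.1. □

The idea is that the passage from $P$ to $\hat P$ changes only the units in which residuals are measured. Their signs and their zeros stay the same.

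**Remark 3.2.** Replace $x\geqslant\ell$ and $z\geqslant0$ by $x-\ell\in\mathcal K$ and $z\in\mathcal K^*$, where $\mathcal K$ is a closed convex cone with dual cone $\mathcal K^*$. Positive scaling preserves membership in a cone, so our proof of point 4 still applies. The zero-gap criterion is not available here, since an optimal pair of a semidefinite program can have a positive gap (Vandenberghe and Boyd 1996).

### 3.2 Convergence

Algorithm 1 is Algorithm 2 of Gleixner et al. (2015). We write its initial solve as a refinement of the zero solution, for which $\hat P=P$, so that all rounds have the same form. All arithmetic outside the LP solver is exact.

> **Algorithm 1: Iterative refinement**
>
> **in:** the LP (P), a scaling limit $\alpha>1$, tolerances $\epsilon_P,\epsilon_D,\epsilon_S>0$
>
> Set $x_0=0$, $y_0=0$, and $\Delta_{P,1}=\Delta_{D,1}=1$. For $k=1,2,\dots$:
>
> 1. Form $\hat P$ from $x^*=x_{k-1}$, $y^*=y_{k-1}$, $\Delta_P=\Delta_{P,k}$, and $\Delta_D=\Delta_{D,k}$. Round it to working precision and obtain $\hat x,\hat y$ from the solver.
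> 2. Let $x_k,y_k$ be the corrected pair (1).
> 3. Let $\delta_{P,k},\delta_{D,k}\geqslant 0$ be the least tolerances within which $x_k$ and $y_k$ are primal and dual feasible for $P$. Let $\delta_{S,k}=|\gamma(x_k,y_k)|$.
> 4. If $\delta_{P,k}\leqslant\epsilon_P$, $\delta_{D,k}\leqslant\epsilon_D$, and $\delta_{S,k}\leqslant\epsilon_S$, return $x_k,y_k$.
> 5. Set $\Delta_{P,k+1}=1/\max\{\delta_{P,k},(\alpha\Delta_{P,k})^{-1}\}$ and $\Delta_{D,k+1}=1/\max\{\delta_{D,k},(\alpha\Delta_{D,k})^{-1}\}$.

We make the same demand on the solver as Gleixner et al. (2015, Assumption 3.5).

**Assumption 3.3.** *There are constants $0\leqslant\epsilon<1$ and $\sigma\geqslant0$ with the following property. On every primal and dual feasible LP with matrix $A$, the solver returns a pair that is primal and dual feasible within $\epsilon$ and violates complementary slackness by at most $\sigma$. These errors refer to the LP before rounding.*

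**Corollary 3.4.** *Let (P) be primal and dual feasible, let Assumption 3.3 hold, and put $\tilde\epsilon=\max\{\epsilon,1/\alpha\}$. In every round $k$ of Algorithm 1,*

1. $\Delta_{P,k},\Delta_{D,k}\geqslant1/\tilde\epsilon^{\,k-1}$,
2. $\|Ax_k-b\|_\infty\leqslant\tilde\epsilon^{\,k}$,
3. $x_k-\ell\geqslant-\tilde\epsilon^{\,k}\mathbf 1$,
4. $c-A^\mathsf{T}y_k\geqslant-\tilde\epsilon^{\,k}\mathbf 1$,
5. $|\gamma(x_k,y_k)|\leqslant\sigma\tilde\epsilon^{\,2(k-1)}$.

*The number of LP solves is at most*

$$K=\left\lceil\max\left\{1,\ \frac{\log\epsilon_P}{\log\tilde\epsilon},\ \frac{\log\epsilon_D}{\log\tilde\epsilon},\ 1+\frac{\log(\epsilon_S/\sigma)}{2\log\tilde\epsilon}\right\}\right\rceil, \tag{2}$$

*where the last entry is omitted if $\sigma=0$.*

*Proof.* See Appendix A.2. □

Points 1 to 5 are exactly those of Gleixner et al. (2015, Corollary 3.6). The bound (2) differs from the one printed there,

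$$\max\{\log\epsilon_P,\ \log\epsilon_D,\ \log(\epsilon_S\epsilon/\sigma)/2\}/\log\tilde\epsilon. \tag{3}$$

Up to rounding to a positive integer, (2) is the formula of Weber et al. (2019, Lemma 6). The next example shows that (2) is attained and that (3) can be too small.

**Example 3.5.** Take $A=(1)$, $b=\ell=c=0$, $\alpha=2$, $\epsilon=1/2$, and $\sigma=1/4$. In every transformed LP the right-hand side and the lower bound have a common value $\beta$. If the cost coefficient is $\kappa$, Assumption 3.3 permits the answer $\hat x=\beta-1/2$, $\hat y=\kappa+1/2$. These answers give

$$\Delta_{P,k}=\Delta_{D,k}=2^{k-1},\qquad x_k=-2^{-k},\qquad y_k=2^{-k}.$$

The solver sees only the numbers $0$ and $\pm1$, so no rounding occurs. All five estimates hold with equality, and the algorithm makes exactly $K$ solves. For $\epsilon_P=\epsilon_D=1/2$ and $\epsilon_S=1/8$ we have $K=2$, whereas (3) equals $1$.

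## 4 Conclusion

The refinement theorem follows from the residual identity for linear systems, applied to the three blocks of constraints of a primal–dual pair. Tolerances, complementary slackness, and bases are properties of these residuals, and optimality is minimality of the gap. For primal and dual feasible LPs under Assumption 3.3, the errors in each round are controlled by that round's scaling factors alone, so it suffices to track those factors.

## Appendix

## A Proofs

### A.1 Theorem 3.1

*Proof.* Each residual of $P$ has the form $d-Mu$, where $(d,M,u)$ is $(b,A,x)$, $(\ell,I,x)$, or $(c,A^\mathsf{T},y)$. Let $\Delta=\Delta_P$ in the first two cases and $\Delta=\Delta_D$ in the third, so that $u=u^*+\hat u/\Delta$. In $\hat P$ the vector $d$ is replaced by $\Delta(d-Mu^*)$, and the corresponding residual is

$$\Delta(d-Mu^*)-M\hat u=\Delta(d-Mu).$$

Thus the primal residuals are multiplied by $\Delta_P$ and the dual residual by $\Delta_D$. This proves points 1 and 2, which are bounds on residuals, and point 5, which asks that specified residual entries vanish. It also multiplies the bilinear expression $\gamma$ by $\Delta_P\Delta_D$, which proves point 3.

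On feasible pairs, $\gamma=(x-\ell)^\mathsf{T}z=c^\mathsf{T}x-(b^\mathsf{T}y+\ell^\mathsf{T}z)$ is the primal objective minus the dual objective. Hence the optimal pairs of any LP are the feasible pairs that minimize $\gamma$. The bijection (1) preserves feasibility in both directions and scales $\gamma$ by a positive constant, which proves point 4. □

If optimality is instead defined as feasibility with zero gap, the second paragraph can be omitted: point 4 is then points 1 to 3 with zero tolerances.

### A.2 Corollary 3.4

*Proof.* The bijection (1) preserves feasibility, so Assumption 3.3 applies to every transformed LP. Points 1 to 3 of Theorem 3.1 therefore give, in each round,

$$\delta_{P,k}\leqslant\frac{\epsilon}{\Delta_{P,k}},\qquad \delta_{D,k}\leqslant\frac{\epsilon}{\Delta_{D,k}},\qquad \delta_{S,k}\leqslant\frac{\sigma}{\Delta_{P,k}\Delta_{D,k}}. \tag{4}$$

For either sequence of scaling factors, step 5 now yields

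$$\frac1{\Delta_{k+1}}=\max\Big\{\delta_k,\frac1{\alpha\Delta_k}\Big\}\leqslant\frac{\tilde\epsilon}{\Delta_k}.$$

Since $\Delta_1=1$, point 1 follows. Substituting it into (4) gives points 2 to 5. As $0<\tilde\epsilon<1$, the number $K$ is the least positive integer $k$ with $\tilde\epsilon^{\,k}\leqslant\min\{\epsilon_P,\epsilon_D\}$ and $\sigma\tilde\epsilon^{\,2(k-1)}\leqslant\epsilon_S$. The test in step 4 thus succeeds by round $K$. □
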